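# A SHORT PROOF OF THE NIELSEN–MARDAL ITERATION BOUND FOR PRECONDITIONED OPTIMALITY SYSTEMS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. This note concerns finite element approximations of the optimality systems of Tikhonov regularized linear inverse problems, with uniformly bounded operators and a uniformly coercive state equation. Nielsen and Mardal introduced a block diagonal preconditioner for such systems. For observation operators with exponentially decaying singular values, they showed that the minimal residual method reaches a fixed tolerance in the energy norm within $O((\ln\alpha)^2)$ iterations as the regularization parameter $\alpha$ tends to zero, uniformly in the mesh size.

We give a short, self-contained proof of their theorem. All the spectral information needed is obtained by evaluating one Rayleigh quotient on two explicit kinds of subspaces. The proof uses no Babuška–Brezzi theory, auxiliary operator, eigenvalue perturbation theorem or Chebyshev polynomial.

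*Key words and phrases.* Inverse problems, optimality systems, preconditioning, minimal residual method, Rayleigh quotient.

## 1. INTRODUCTION

Consider three real Hilbert spaces: a parameter space $H_1$, a state space $H_2$ and an observation space $H_3$. Given $d\in H_3$, $g\in H_2'$, $v_{\rm prior}\in H_1$ and $\alpha>0$, the task is to solve

$$\min_{v\in H_1}\Big\{\tfrac12\|Tu-d\|_{H_3}^2+\tfrac12\alpha\|v-v_{\rm prior}\|_{H_1}^2\Big\}\tag{1}$$

under the constraint

$$Au=-Bv+g.\tag{2}$$

The operators $A:H_2\to H_2'$, $B:H_1\to H_2'$ and $T:H_2\to H_3$ are linear and bounded, and primes denote duals.

Nielsen and Mardal [6] proposed an $\alpha$ dependent block preconditioner for the optimality system of (1)–(2). Their main result [6, Theorem 4.4] treats discretized, severely ill-posed problems with coercive $A$. It bounds the number of minimal residual iterations by $O((\ln\alpha)^2)$, independently of the mesh parameter $h$. The proof applies saddle point stability theory twice, to the optimality system and to an auxiliary operator. It then computes the spectrum of their preconditioned difference, combines the results through Weyl's inequalities, and ends with a Chebyshev estimate.

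A bound of the same order is derived in [7] for optimality systems without the $\alpha$ dependent weights. There the spectrum consists of three intervals and a few isolated eigenvalues. Box constraints are treated in [3]. Under additional assumptions, such as higher regularity of the state, a preconditioner which is fully robust in $\alpha$ is constructed in [5].

Our proof rests on one observation. Write $(v,u,w)$ for the parameter, the state and the multiplier. In suitable coordinates, with $G$ representing $T^*T/\alpha$, the quadratic form of the optimality system is

- positive definite on the subspace $w=Bv+Au$,
- negative definite on the subspace $v=0$, $A^{\top}w=-(I+G)u$.

In both cases the indefinite coupling term turns into a sum of squares with the desired sign. The two dimensions add up to the size of the system, so every eigenvalue is accounted for. A few lines of calculation then give, simultaneously, invertibility, the number of small eigenvalues and a lower bound for each of them.

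The general tools are classical. We count eigenvalues by the Courant–Fischer principle, which also underlies the Weyl inequalities used in [6]. Inclusion intervals for saddle point spectra go back to Rusten and Winther [9]. The first subspace is a form of the familiar augmentation of a singular leading block, see [2, 4]. As in [6], we annihilate isolated eigenvalues by linear factors, following Axelsson and Lindskog [1]. The contribution of this note is the choice of test subspaces, which replaces Sections 4.2–4.4 of [6].

Section 2 fixes the setting, and Section 3 gives a motivating example. The whole proof is in Section 4. Mildly ill-posed problems are discussed in Appendix A.

## 2. ASSUMPTIONS, OPTIMALITY SYSTEM AND BLOCK PRECONDITIONER

**2.1. Assumptions.** As in the analysis of [6], the spaces are finite dimensional, with $\nu_i=\dim H_i$, and both spaces and operators may depend on $h$. By a *constant* we mean a positive number which is independent of $h$, $\alpha$ and the dimensions. We assume that there are constants $b_1,b_2,c_1$ with

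$$\|A\|\le b_1,\qquad \|B\|\le b_2,\qquad \langle A\phi,\phi\rangle\ge c_1\|\phi\|_{H_2}^2\quad\text{for all }\phi\in H_2.\tag{3}$$

These inequalities are part of assumptions A1–A5 of [6]. The operator $A$ need not be symmetric.

**2.2. Optimality system.** Define $L:H_1\to H_1'$ and $K:H_2\to H_2'$ by $\langle Lv,\phi\rangle=(v,\phi)_{H_1}$ and $\langle Ku,\phi\rangle=(Tu,T\phi)_{H_3}$. The first order conditions for (1)–(2) read $\mathcal A_\alpha p=f$, where $p\in H_1\times H_2\times H_2$ and

$$\mathcal A_\alpha=\begin{bmatrix}\alpha L&0&B'\\0&K&A'\\B&A&0\end{bmatrix}.$$

The right hand side $f$ contains the data, and its form plays no role below.

**2.3. Preconditioning.** The preconditioner of [6] is given by

$$\mathcal B_\alpha^{-1}=\begin{bmatrix}\alpha Q_1&0&0\\0&\alpha Q_2+K&0\\0&0&\alpha^{-1}Q_2\end{bmatrix},$$

where the operators $Q_i:H_i\to H_i'$ are symmetric and, for constants $b_7$ and $\bar b_7$,

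$$b_7\|\phi\|_{H_i}^2\le\langle Q_i\phi,\phi\rangle\le\bar b_7\|\phi\|_{H_i}^2\quad\text{for all }\phi\in H_i,\ i=1,2.\tag{4}$$

Since $K$ is symmetric and positive semi-definite, $H_2$ has a $Q_2$-orthonormal basis $x_1,\dots,x_{\nu_2}$ with

$$Kx_i=\sigma_iQ_2x_i,\qquad \sigma_1\ge\dots\ge\sigma_{\nu_2}\ge0.$$

The severely ill-posed case is the one in which, for constants $b_8$ and $b_9$,

$$\sigma_i\le b_8e^{-b_9i}\quad\text{for }i=1,\dots,\nu_2.\tag{5}$$

**A remark.** Inequality (5) is assumption A8 of [6]. It also follows from assumption A6 of that paper, the exponential decay of the eigenvalues of $T^*T$. Indeed, by (4) and the min–max principle, $b_7\sigma_i$ is at most the $i$th largest eigenvalue of $T^*T$. Either assumption alone is therefore enough.

The operator $S=\mathcal B_\alpha\mathcal A_\alpha$ is self-adjoint in the inner product $\langle\mathcal B_\alpha^{-1}\cdot,\cdot\rangle$, and Theorem 4.1 will show that it is invertible. The energy norm

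$$\|p\|_{E,\alpha}=\langle\mathcal A_\alpha p,\mathcal B_\alpha\mathcal A_\alpha p\rangle^{1/2}$$

is the norm of $Sp$ in this inner product. Let $p^*$ solve

$$\mathcal B_\alpha\mathcal A_\alpha p=\mathcal B_\alpha f.\tag{6}$$

By definition, the $k$th iterate $p_k$ of the minimal residual method [8], started at any $p_0$, has the error of least energy norm among the vectors $\Psi(S)(p_0-p^*)$. Here $\Psi$ ranges over the polynomials of degree at most $k$ with $\Psi(0)=1$. Expansion in orthonormal eigenvectors of $S$ gives, for each such $\Psi$,

$$\|p_k-p^*\|_{E,\alpha}\le\max_{\lambda\in{\rm sp}(S)}|\Psi(\lambda)|\;\|p_0-p^*\|_{E,\alpha}.\tag{7}$$

## 3. AN EXAMPLE

The following degenerate case serves only to motivate the proof. Take $B=0$, $A=Q_2$ and $Q_1=L$. Substitution shows that the eigenvectors of $S$ are

$$(v,u,\alpha u)\ \text{ with eigenvalue }1,\qquad \big(0,x_i,-(\alpha+\sigma_i)x_i\big)\ \text{ with eigenvalue }-\frac{\alpha}{\alpha+\sigma_i}.$$

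Thus small eigenvalues are negative, and they come from those $\sigma_i$ which are large compared with $\alpha$. The two families span the subspaces

$$\{Q_2w=\alpha(Bv+Au)\}\qquad\text{and}\qquad\{v=0,\ A'w=-(\alpha Q_2+K)u\}.$$

For general $A$, $B$, $Q_1$ and $Q_2$ these subspaces need not be invariant. We will see that they still work as test spaces.

## 4. THEORETICAL CONSIDERATIONS

Throughout this section $\alpha>0$, and (3) and (4) hold. Choose a $Q_1$-orthonormal basis of $H_1$ and the basis $x_1,\dots,x_{\nu_2}$ of $H_2$. We identify $A$, $B$ and $L$ with the matrices of their bilinear forms, and write $|\cdot|$ for the Euclidean norm and the associated matrix norm. By (4), the Euclidean norms are uniformly equivalent to the norms of $H_1$ and $H_2$. Together with (3), this gives a constant $c\ge1$ such that

$$|A|,\,|B|,\,|L|\le c,\qquad v^\top Lv\ge c^{-1}|v|^2,\qquad u^\top Au\ge c^{-1}|u|^2\tag{8}$$

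for all $v$ and $u$. The last inequality implies that $|u|\le c|Au|$ and $|u|\le c|A^\top u|$.

Write the coordinates of $p$ as $(\alpha^{-1/2}v,\ \alpha^{-1/2}u,\ \alpha^{1/2}w)$, and put $G={\rm diag}(\sigma_i/\alpha)$. The Rayleigh quotient of $S$ is then $N/D$, where

$$\begin{aligned}N&=\langle\mathcal A_\alpha p,p\rangle=v^\top Lv+u^\top Gu+2w^\top(Bv+Au),\\ D&=\langle\mathcal B_\alpha^{-1}p,p\rangle=|v|^2+u^\top(I+G)u+|w|^2.\end{aligned}$$

**4.1. Continuity.** By (8),

$$|N|\le c|v|^2+u^\top Gu+c(|v|^2+|w|^2)+c(|u|^2+|w|^2)\le2cD.$$

Hence

$${\rm sp}(S)\subset[-2c,2c].\tag{9}$$

**4.2. Distribution of eigenvalues.** We use the following form of the Courant–Fischer principle: *if $N\ge tD$ on a subspace of dimension $r$, then at least $r$ eigenvalues of $S$, counted with multiplicity, are $\ge t$.* Otherwise the subspace would contain a nonzero combination of eigenvectors with eigenvalues $<t$, and for that vector $N<tD$. The same statement holds with the inequalities reversed.

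**Theorem 4.1.** *Assume (3) and (4), and let $a=1/(3c^5)$. Then $\nu_1+\nu_2$ of the eigenvalues of $S$ are at least $a$. The remaining ones, $-\mu_1\ge\dots\ge-\mu_{\nu_2}$, are negative and satisfy*

$$\mu_i\ge\frac{a}{\max\{1,\sigma_i/\alpha\}}\quad\text{for }i=1,\dots,\nu_2.\tag{10}$$

*Proof.* First let $v$ and $u$ be arbitrary, and set $w=Bv+Au$. This defines a subspace of dimension $\nu_1+\nu_2$, on which

$$N=v^\top Lv+u^\top Gu+2|w|^2\qquad\text{and}\qquad|u|\le c|w-Bv|\le c^2(|v|+|w|).$$

Therefore

$$D\le3c^4\big(|v|^2+u^\top Gu+|w|^2\big)\le3c^5N,$$

and at least $\nu_1+\nu_2$ eigenvalues are $\ge a$.

Next fix $i$ and put $t_i=\max\{1,\sigma_i/\alpha\}$. Let $v=0$, let $u$ be any vector whose first $i-1$ entries vanish, and determine $w$ from $A^\top w=-(I+G)u$. This defines a subspace of dimension $\nu_2-i+1$. With $\rho=u^\top(I+G)u$, we have on this subspace

$$N=u^\top Gu-2\rho\le-\rho\qquad\text{and}\qquad|w|^2\le c^2|(I+G)u|^2\le c^2(1+\sigma_i/\alpha)\rho.$$

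Therefore

$$D=\rho+|w|^2\le3c^2t_i\rho\le-\frac{t_i}{a}N,$$

and at least $\nu_2-i+1$ eigenvalues are $\le-a/t_i$.

Since $S$ has $\nu_1+2\nu_2$ eigenvalues, the first step and the case $i=1$ account for all of them. The case of general $i$ is then (10). $\square$

The example in Section 3 shows that (10) is sharp up to a constant factor.

**4.3. Convergence properties.** Let $\kappa=2c/a$, which is a constant larger than one, and let $m$ be the number of indices $i$ with $\sigma_i>\alpha$.

**Lemma 4.1.** *Assume (3) and (4). If $k\ge m$ and $j=\lfloor(k-m)/2\rfloor$, then*

$$\|p_k-p^*\|_{E,\alpha}\le(1-\kappa^{-2})^j\left(\prod_{i=1}^m\frac{2\kappa\sigma_i}{\alpha}\right)\|p_0-p^*\|_{E,\alpha}.\tag{11}$$

*Proof.* We apply (7) with

$$\Psi(\lambda)=\Big(1-\frac{\lambda^2}{4c^2}\Big)^j\prod_{i=1}^m\frac{\mu_i+\lambda}{\mu_i}.$$

This polynomial has degree at most $k$, equals one at the origin, and vanishes at $-\mu_1,\dots,-\mu_m$. By (9) and Theorem 4.1, every other eigenvalue satisfies $a\le|\lambda|\le2c$. For such $\lambda$ the first factor lies in $[0,(1-\kappa^{-2})^j]$, while (9) and (10) give

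$$\frac{|\mu_i+\lambda|}{\mu_i}\le\frac{4c}{\mu_i}\le\frac{2\kappa\sigma_i}{\alpha}\quad\text{for }i\le m.\qquad\square$$

Inserting the decay (5) in (11) yields the main theorem of [6], with the iteration bound in its original form.

**Theorem 4.2** (Nielsen and Mardal). *Assume (3), (4) and (5). There are constants $C_6$, $c_{17}$ and $\eta\in(0,1)$, independent of $h$ and $\alpha$, with the following property. If $\alpha>0$, $\epsilon>0$ and*

$$k\ge\frac{2}{\ln(\eta^{-1})}\left\{\ln\frac2\epsilon+2\left\lceil\frac{C_6-\ln\alpha}{b_9}\right\rceil(\ln c_{17}-\ln\alpha)\right\}+2\left\lceil\frac{C_6-\ln\alpha}{b_9}\right\rceil+4,\tag{12}$$

*then the $k$th minimal residual iterate for (6) satisfies*

$$\|p_k-p^*\|_{E,\alpha}\le\epsilon\,\|p_0-p^*\|_{E,\alpha}.$$

*Proof.* For $\epsilon\ge1$, take $\Psi=1$ in (7). Suppose that $\epsilon<1$. Choose

$$c_{17}=2\kappa\max\{1,b_8\},\qquad C_6=\ln c_{17},\qquad\eta=\max\{1-\kappa^{-2},\,e^{-b_9}\},$$

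and abbreviate $s=\ln(c_{17}/\alpha)$, $n=\lceil s/b_9\rceil$ and $\ell=\ln(\eta^{-1})$. By (5), the reduction factor in (11) is at most $e^{ms-j\ell}$. We claim that $ms\ge0$ and that (12) implies

$$k\ge\frac2\ell\Big\{\ln\frac2\epsilon+ms\Big\}+m+1.\tag{13}$$

This gives $k\ge m$ and $j\ell\ge\ln(2/\epsilon)+ms$, which proves the theorem.

If $m\ge1$, then $\alpha<\sigma_m\le b_8e^{-b_9m}$. Hence $s>0$ and $m\le n$, and the claim follows. If $m=0$, it suffices to check that the terms of (12) which depend on $\alpha$ have a non-negative sum. That sum is $2n(2s/\ell+1)$. It vanishes for $n=0$, and both factors are positive for $n\ge1$. For $n\le-1$ both are negative, because $s\le-b_9\le-\ell$. $\square$

**A remark.** The theorem, here as in [6], does not prescribe the value of $\eta$. To obtain a rate of the Chebyshev type found in the proof in [6], replace the first factor of $\Psi$ by the normalized Chebyshev polynomial of degree $j$ for $[a^2,4c^2]$, evaluated at $\lambda^2$. This changes $(1-\kappa^{-2})^j$ in (11) to $2\big(\frac{\kappa-1}{\kappa+1}\big)^j$, and (13) already allows for the factor 2. The entry $e^{-b_9}$ in the definition of $\eta$ is needed only for $\alpha>1$.

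## APPENDIX A

Lemma 4.1 makes no assumption about the decay of the $\sigma_i$, so it also covers mildly ill-posed problems. Assume (3) and (4), and suppose that $\sigma_i\le b_{10}\,i^{-\xi}$ for constants $b_{10}$ and $\xi$. Put $\tau=(2\kappa b_{10}/\alpha)^{1/\xi}$. Then $m\le\tau$ and

$$\prod_{i=1}^m\frac{2\kappa\sigma_i}{\alpha}\le\Big(\frac{\tau^m}{m!}\Big)^{\xi}\le e^{\xi\tau}.$$

By (11), the energy norm of the error is reduced by a factor $\epsilon\in(0,1)$ as soon as

$$k\ge2\kappa^2\Big\{\ln\frac1\epsilon+\xi\tau\Big\}+\tau+1.$$

For fixed $\epsilon$ this is $O(\alpha^{-1/\xi})$ as $\alpha\to0$, uniformly in $h$. It removes the logarithm from the bound $O(\alpha^{-1/\xi}|\ln\alpha|)$ of [6, Appendix B].
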